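\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\Hel}{\mathsf H}
\newcommand{\met}{\mathsf g}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\WP}{\mathrm{WP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Quasi-symmetries of the Bergman process]
{The quasi-symmetries of the determinantal point process with the Bergman kernel and the Weil--Petersson class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find all Borel bijections of the unit disc that preserve the measure class of the determinantal point process with the Bergman kernel, or with any of its M\"obius-invariant weighted analogues. A bijection preserving the Lebesgue measure class takes the process to an equivalent one if an explicit energy is finite, and to a singular one otherwise. Modulo square-integrable displacements, the group of these quasi-symmetries is the Weil--Petersson group of circle homeomorphisms, extended by a reflection.
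\end{abstract}
\maketitle

\section{Introduction}

\subsection{Formulation of the main result}

This paper determines all transformations of the unit disc that preserve the measure class of the determinantal point process with the Bergman kernel. Peres and Vir\'ag \cite{PV} identified this process with the zero set of the power series whose coefficients are independent standard complex Gaussians. It is invariant under the isometries of the Lobachevsky plane, and quasi-invariant under compactly supported diffeomorphisms \cite{BQ}. The full group of quasi-symmetries turns out to be much larger: up to orientation, its boundary values are exactly the Weil--Petersson homeomorphisms. The proof combines the structure of the conditional measures, described by Bufetov \cite{Buf}, with a Hilbert--Schmidt estimate for the kernel and a geometric rigidity argument.

Give the disc $\DD$ the metric $\met=4|dz|^2/(1-|z|^2)^2$. Let $d$ be the distance, $D(x,R)$ the open disc of radius $R$ about $x$, and $\TT=\partial\DD$. With $dA$ the Lebesgue measure, put
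\[
d\lambda(z)=\frac{dA(z)}{\pi(1-|z|^2)^2},\qquad
b(x,y)=\Bigl|\frac{x-y}{1-\bar xy}\Bigr|^2=\tanh^2\frac{d(x,y)}2 .
\]
For $\alpha>0$, the weighted Bergman kernel
\begin{equation}\label{kernel}
K_\alpha(x,y)=\alpha\,\frac{\bigl((1-|x|^2)(1-|y|^2)\bigr)^{(\alpha+1)/2}}{(1-x\bar y)^{\alpha+1}}
\end{equation}
defines an orthogonal projection in $L_2(\DD,\lambda)$. Its determinantal measure $\Prob_\alpha$ is invariant under all isometries. The Peres--Vir\'ag process is $\Prob_1$; for the family $\Prob_\alpha$, see Krishnapur \cite{Kr}.

A Borel bijection $F\colon\DD\to\DD$ acts on configurations particle by particle. It is a \emph{quasi-symmetry} of $\Prob_\alpha$ if $F_*\Prob_\alpha$ and $\Prob_\alpha$ are equivalent. A Borel set is $\lambda$-null exactly when it almost surely contains no particle. Every quasi-symmetry is therefore \emph{nonsingular}, that is, it preserves the measure class of $\lambda$. For a nonsingular $F$, define the Jacobian by $\lambda(F(A))=\int_AJ_F\,d\lambda$ and the \emph{energy} by
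\begin{multline}\label{energy}
\En(F)=\int_\DD\bigl(\sqrt{J_F}-1\bigr)^2d\lambda\\
+\iint_{d(x,y)<1}\bigl(b(Fx,Fy)-b(x,y)\bigr)^2d\lambda(x)\,d\lambda(y).
\end{multline}
The Hellinger distance is given by $\Hel(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

\begin{theorem}\label{main}
Let $\alpha>0$, and let $F$ be a nonsingular Borel bijection of $\DD$. The measures $F_*\Prob_\alpha$ and $\Prob_\alpha$ are equivalent if $\En(F)<\infty$ and mutually singular if $\En(F)=\infty$. Moreover, with $C$ depending only on $\alpha$,
\begin{equation}\label{two-sided}
C^{-1}\min\{1,\En(F)\}\le \Hel(F_*\Prob_\alpha,\Prob_\alpha)^2\le C\min\{1,\En(F)\}.
\end{equation}
\end{theorem}

In particular, the group $\GG$ of quasi-symmetries does not depend on $\alpha$. To describe it, let $\GG_0$ be the set of \emph{square-integrable displacements}: the nonsingular Borel bijections for which
\[
\En_0(F)=\int_\DD\Bigl(\bigl(\sqrt{J_F(x)}-1\bigr)^2+\min\{1,d(x,Fx)^2\}\Bigr)d\lambda(x)<\infty .
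\]
The \emph{Weil--Petersson class} $\WP$ consists of the orientation-preserving homeomorphisms of $\TT$ that have a quasiconformal extension to $\DD$ with Beltrami coefficient in $L_2(\DD,\lambda)$; see Cui \cite{Cui} and Takhtajan--Teo \cite{TT}. Let $\WP^\pm$ consist of these homeomorphisms and their compositions with complex conjugation.

\begin{theorem}\label{structure}
For every $F\in\GG$ there is a unique map $\partial F\colon\TT\to\TT$ such that, for some set $A$ with $\lambda(A)<\infty$,
\begin{equation}\label{boundary}
\lim_{x\to\zeta,\ x\notin A}F(x)=\partial F(\zeta)\qquad\text{for all }\zeta\in\TT .
\end{equation}
The map $\partial$ is a group homomorphism with kernel $\GG_0$ and image $\WP^\pm$. Thus $\GG/\GG_0\cong\WP^\pm$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item An orientation-preserving homeomorphism of $\TT$ belongs to $\WP$ if and only if it extends to a homeomorphism of $\overline\DD$ that preserves the measure class of the zero set of the Gaussian power series.
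\item A $C^2$-diffeomorphism of $\overline\DD$ is a quasi-symmetry of $\Prob_\alpha$ if and only if its differential is a Euclidean similarity at every point of $\TT$.
\end{enumerate}
\end{corollary}

\subsection{Earlier work}

Theorem \ref{main} is a dichotomy of Kakutani type \cite{Kak}. For the Poisson process of intensity $\lambda$, the corresponding criterion is the finiteness of the first term of \eqref{energy} alone; see Takahashi \cite{Tak}.

Quasi-invariance of determinantal processes was established by Olshanski \cite{Ol1} for the gamma kernel and finite permutations, and by Bufetov \cite{Buf-aop} for a class of integrable kernels. For Bergman kernels, quasi-invariance under compactly supported diffeomorphisms is due to Bufetov and Qiu \cite{BQ} in the disc, and to Bufetov, Fan and Qiu \cite{BFQ} in more general domains. Holroyd and Soo \cite{HoS} proved that $\Prob_1$ is insertion and deletion tolerant. Bufetov \cite{Buf} computed its conditional measures, in which $b(x,y)$ is the weight of a pair of particles.

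These results concern changes inside a compact set. Theorem \ref{main} does not follow from them by approximation: unless $\partial F$ comes from an isometry, $F_*\Prob_\alpha$ is at positive Hellinger distance from the whole $\GG_0$-orbit of $\Prob_\alpha$ (\S\ref{no-approx}). On the other hand, we give no product formula for the Radon--Nikodym derivative of the kind found in \cite{Buf-aop,BQ}.

The Weil--Petersson class has appeared in probability through the Loewner energy (Wang \cite{Wang}) and the quasi-invariance of SLE weldings (Fan and Sung \cite{FS}, Fan \cite{Fan}). There the random object is itself a curve or a circle homeomorphism. In Theorem \ref{structure} the transformations are merely measurable, and the existence of boundary values is part of the conclusion.

\subsection{Determinantal measures and Palm measures}

Fix $\alpha>0$ and write $K=K_\alpha$, $\Prob=\Prob_\alpha$. The norm of $L_2(\DD,\lambda)$ is $\|\cdot\|$, and ``bounded'' and ``bi-Lipschitz'' refer to the distance $d$. Unless stated otherwise, constants $C$ depend at most on $\alpha$.

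\subsubsection{Configurations and transformations}
Our measures live on the space of countable subsets of $\DD$, with the sigma-algebra generated by the counting functions $\#_A$ of Borel sets. Every Borel bijection acts on this space as a measurable automorphism. The locally finite sets form the measurable subset $\Conf(\DD)$.

A locally trace class orthogonal projection $Q$ in $L_2(\DD,\lambda)$ defines the determinantal measure $\Prob_Q$ on $\Conf(\DD)$, whose correlation functions are $\rho_m=\det(Q(x_i,x_j))_{i,j\le m}$. If $|u|=1$, then $uQ\bar u$ defines the same measure.

For a nonsingular $F$, the measure $\Prob\circ F=(F^{-1})_*\Prob$ has determinantal correlation functions with the projection kernel
\[
K^F(x,y)=\sqrt{J_F(x)}\,K(Fx,Fy)\sqrt{J_F(y)} .
\]
Since $F$ carries the pair $(\Prob,\Prob\circ F)$ to $(F_*\Prob,\Prob)$, we may work with either pair.

The number $j(F)=\|\sqrt{J_F}-1\|$ is the Hellinger distance between $\lambda$ and $\lambda\circ F$. Hence
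\begin{equation}\label{jac}
\begin{gathered}
j(F^{-1})=j(F),\qquad j(F_1F_2)\le j(F_1)+j(F_2),\\
\bigl|\sqrt{\lambda(F(A))}-\sqrt{\lambda(A)}\bigr|\le\|\chi_A(\sqrt{J_F}-1)\|\quad\text{if }\lambda(A)<\infty .
\end{gathered}
\end{equation}
If $j(F)<\infty$, then $K^F$ is locally of trace class and $\Prob\circ F=\Prob_{K^F}$.

\subsubsection{Monotone coupling}\label{coupling}
We use the following theorem of Lyons and Goldman; see \cite{Gol,Ly}. If $Q'\le Q$ are locally trace class projections, then there are random configurations $X'\subset X$ with laws $\Prob_{Q'}$ and $\Prob_Q$. For such a coupling,
\[
\E\,\#_A(X\setminus X')=\tr\chi_A(Q-Q')\chi_A .
\]

\subsubsection{Tolerance}
The reduced Campbell measure of order $m$ of a probability measure $\mu$ on $\Conf(\DD)$ is defined by
\[
\int h\,d\mathcal C^m_\mu=\int\sum_{x_1,\dots,x_m\in X}h\bigl(x_1,\dots,x_m,X\setminus\{x_1,\dots,x_m\}\bigr)\,d\mu(X),
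\]
where the particles $x_i$ are distinct. Call $\mu$ \emph{tolerant} if $\mathcal C^1_\mu$ is equivalent to $\lambda\otimes\mu$.

By \cite[Theorem 1.4]{BQ}, or by \cite{BFQ}, the reduced Palm measure of $\Prob_\alpha$ at any point is equivalent to $\Prob_\alpha$. Thus $\Prob$ is tolerant. By a change of variables, so is $\Prob\circ F$ whenever $j(F)<\infty$.

\subsection{Hilbert--Schmidt perturbations, rigidity and quasi-invariance}

Theorem \ref{main} rests on four propositions. The first is a commutative counterpart of the Shale--Stinespring criterion \cite{SS}. For the relation between fermionic states and equivalence of determinantal measures, see Olshanski \cite{Ol2}.

\begin{proposition}\label{prop-hs}
Let $P,Q$ be locally trace class orthogonal projections in $L_2(\DD,\lambda)$ such that $P-Q$ is Hilbert--Schmidt. Then
\[
\Hel(\Prob_P,\Prob_Q)\le\sqrt2\,\|P-Q\|_\HS .
\]
If $\Prob_P$ and $\Prob_Q$ are both tolerant, then they are equivalent.
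\end{proposition}

\begin{proposition}\label{prop-nec}
Let $F$ be a nonsingular Borel bijection. If $\Prob\circ F$ and $\Prob$ are not mutually singular, then $\En(F)<\infty$. If $\Hel(\Prob\circ F,\Prob)^2\le1/2$, then $\En(F)\le C\,\Hel(\Prob\circ F,\Prob)^2$.
\end{proposition}

For a smooth map $\Phi$ of $\DD$, put
\[
\sigma_\Phi=|\Phi^*\met-\met|,\qquad s_\Phi=\sigma_\Phi+|\nabla d\Phi| ,
\]
with pointwise operator norms taken with respect to $\met$. Here $\nabla d\Phi$ is the covariant Hessian, so the image of a geodesic $\ell$ has acceleration $\nabla d\Phi(\ell',\ell')$. Call $\Phi$ \emph{regular} if it is a smooth bi-Lipschitz diffeomorphism of $\DD$ and $\|s_\Phi\|<\infty$.

\begin{proposition}\label{prop-fact}
If $\En(F)<\infty$, then $F=\Phi\circ F_0$, where $\Phi$ is regular and $F_0\in\GG_0$. If $\En(F)$ is less than a certain absolute constant, then one can take $\Phi$ to be $2$-bi-Lipschitz, with
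\[
\sup s_\Phi^2+\|s_\Phi\|^2+\En_0(F_0)\le C\En(F).
\]
\end{proposition}

\begin{proposition}\label{prop-kernel}
\begin{enumerate}
\item If $F\in\GG_0$, then there is a Borel function $u$ with $|u|=1$ and $\|uK^F\bar u-K\|^2_\HS\le C\En_0(F)$.
\item If $\Phi$ is regular and preserves orientation, then there is a Borel function $u$ with $|u|=1$ and $\|uK^\Phi\bar u-K\|_\HS\le C\|s_\Phi\|$. Here $C$ also depends on the bi-Lipschitz constant of $\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}[Derivation of Theorem \ref{main}]
Proposition \ref{prop-nec} gives the singularity statement and the lower bound in \eqref{two-sided}.

Let $\En(F)<\infty$, and write $F=\Phi\circ F_0$ as in Proposition \ref{prop-fact}. Complex conjugation preserves $\Prob$, so we may assume that $\Phi$ preserves orientation. Both $j(\Phi)$ and $j(F_0)$ are finite, so $\Prob\circ\Phi$ and $\Prob\circ F_0$ are tolerant. By Propositions \ref{prop-kernel} and \ref{prop-hs}, the maps $\Phi$ and $F_0$ are quasi-symmetries. Hence so is $F$.

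When $\En(F)$ is small, the same propositions give
\[
\Hel(F_*\Prob,\Prob)\le\Hel((F_0)_*\Prob,\Prob)+\Hel(\Phi_*\Prob,\Prob)\le C\sqrt{\En(F)} .
\]
Otherwise the upper bound follows from $\Hel^2\le2$.
\end{proof}

The propositions are proved in Sections \ref{sec-hs}--\ref{sec-kernel}, and Theorem \ref{structure} and Corollary \ref{cor} in Section \ref{sec-wp}.

\section{Proof of Proposition \ref{prop-hs}}\label{sec-hs}

\subsection{The two measures agree on tail events}

The tail sigma-algebra consists of the events that, for every $R$, depend only on $X\setminus D(0,R)$. Adding finitely many particles does not affect such an event.

We have $P-PQP=P(P-Q)^2P$. Hence the range of $P$ has an orthonormal basis $e_1,e_2,\dots$ with
\[
PQPe_i=c_i^2e_i,\qquad 0\le c_i\le1,\qquad \sum_i(1-c_i^2)\le\|P-Q\|_\HS^2 .
\]
Take $n$ such that $c_i>0$ for all $i>n$. The vectors $f_i=Qe_i/c_i$, $i>n$, are orthonormal, and $\langle e_i,f_k\rangle=c_i\delta_{ik}$. For $n<N\le\infty$, let $P_{n,N}$ and $Q_{n,N}$ be the projections onto the closed spans of the $e_i$ and of the $f_i$ with $n<i\le N$.

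For finite $N$, the corresponding determinantal measures have densities $|e_{n+1}\wedge\dots\wedge e_N|^2$ and $|f_{n+1}\wedge\dots\wedge f_N|^2$ on $\DD^{N-n}$. The two exterior products are unit vectors with inner product $\prod c_i$. Therefore
\begin{equation}\label{slater}
\Hel(\Prob_{P_{n,N}},\Prob_{Q_{n,N}})^2\le2-2\prod_{n<i\le N}c_i\le2\sum_{i>n}(1-c_i^2).
\end{equation}
By \S\ref{coupling}, the laws of the configurations in any bounded set converge in total variation as $N\to\infty$. By martingale convergence, the Hellinger distance is the supremum of its values for bounded sets. So \eqref{slater} holds also for $N=\infty$.

The projection $P-P_{n,\infty}$ has finite rank. So does $Q-Q_{n,\infty}$. Indeed, a vector $v$ in the range of $Q$ that is orthogonal to all $Qe_i$, $i\ge1$, satisfies $Pv=0$. It then satisfies $(Q-P)v=v$, and $Q-P$ is compact.

By \S\ref{coupling}, configurations with laws $\Prob_P$ and $\Prob_{P_{n,\infty}}$ can be coupled so as to differ by finitely many particles. These measures thus agree on tail events, and the same is true for $Q$. Letting $n\to\infty$ in \eqref{slater}, we conclude that \emph{$\Prob_P$ and $\Prob_Q$ agree on tail events}.

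If $\|P-Q\|_\HS<1$, we can take $n=0$, and then $P_{0,\infty}=P$ and $Q_{0,\infty}=Q$. This gives the Hellinger bound, which is trivial when $\|P-Q\|_\HS\ge1$.

\subsection{Conditional measures of tolerant processes}

The next lemma is the qualitative form of \cite[Proposition 1.3]{Buf}, and it is derived from Palm measures in the same way. Let $B=D(0,R)$, identify $\Conf(\DD)$ with the product of the spaces of configurations inside and outside $B$, and let $\Pi_B$ be the Poisson measure of intensity $\lambda|_B$.

\begin{lemma}\label{product}
A tolerant measure $\mu$ is equivalent to $\Pi_B\otimes\mu_B$, where $\mu_B$ is the restriction of $\mu$ to the event $\{\#_B=0\}$.
\end{lemma}

\begin{proof}
In the definition of $\mathcal C^m_\mu$, separate the sum over $x_1$. Tolerance shows that a function $h\ge0$ has zero integral exactly when $h(x_1,\cdot)$ has zero integral against $\mathcal C^{m-1}_\mu$ for almost every $x_1$. By induction, $\mathcal C^m_\mu$ is equivalent to $\lambda^{\otimes m}\otimes\mu$. For an event $\mathcal N$ we have, with $\mathcal C^0_\mu=\mu$,
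\[
\mu(\mathcal N)=\sum_{m\ge0}\frac1{m!}\,\mathcal C^m_\mu\bigl\{(x,Y):x\in B^m,\ \#_B(Y)=0,\ Y\cup\{x_1,\dots,x_m\}\in\mathcal N\bigr\}.
\]
The lemma follows.
\end{proof}

\subsection{Conclusion of the proof of Proposition \ref{prop-hs}}

Suppose that both measures are tolerant and that $\Prob_P(\mathcal N)=0$. Let $B_k=D(0,k)$ and
\[
\mathcal N_k=\bigl\{X:\ \Pi_{B_k}\{Z:Z\cup(X\setminus B_k)\in\mathcal N\}>0\bigr\}.
\]
Lemma \ref{product} and Fubini's theorem give $\Prob_P(\mathcal N_k)=0$ and $\Prob_Q(\mathcal N\setminus\mathcal N_k)=0$ for all $k$. Since $\limsup_k\mathcal N_k$ is a tail event,
\[
\Prob_Q(\mathcal N)\le\Prob_Q(\limsup\nolimits_k\mathcal N_k)=\Prob_P(\limsup\nolimits_k\mathcal N_k)=0 .
\]
Exchanging $P$ and $Q$ finishes the proof. \qed

\section{Proof of Proposition \ref{prop-nec}}

\subsection{Means and variances}

Write $\Prob'=\Prob\circ F$, $J=J_F$ and $\Hel=\Hel(\Prob',\Prob)$. For a real random variable $S$ that is square-integrable under both measures, put
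\[
\Delta=|\E_{\Prob'}S-\E_\Prob S|,\qquad V=\Var_{\Prob'}S+\Var_\Prob S .
\]
If the measures are not mutually singular, then there is $M<\infty$ such that
\begin{equation}\label{mean-var}
\Delta^2\le MV\qquad\text{for all }S .
\end{equation}
To see this, integrate the inequality $\Delta^2\le2(S-\E_{\Prob'}S)^2+2(S-\E_\Prob S)^2$ against the nonzero measure $\min(\Prob,\Prob')$.

If $\Hel^2\le1/2$, we can take $M=4\Hel^2$. Indeed, with $c$ the midpoint of the two means, the Cauchy--Schwarz inequality gives
\[
\Delta^2=\Bigl|\int(S-c)\,(d\Prob'-d\Prob)\Bigr|^2\le2\Hel^2\int(S-c)^2(d\Prob'+d\Prob)=\Hel^2(2V+\Delta^2).
\]
It is therefore enough to show that \eqref{mean-var} implies $\En(F)\le CM$.

\subsection{The first correlation function}

Let $A$ be a bounded set on which $J$ is bounded. Put
\[
\phi=\chi_A\frac{J-1}{J+1},\qquad S=\sum_{x\in X}\phi(x),\qquad I=\int_A\frac{(J-1)^2}{J+1}\,d\lambda .
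\]
Then $\Delta=\alpha I$. For a projection kernel $Q$, the variance of $S$ is at most $\int\phi(x)^2Q(x,x)\,d\lambda$, so $V\le\alpha I$. Hence $I\le M/\alpha$. Let $A$ increase to $\DD$ and put $G=\{J\le2\}$. We obtain
\begin{equation}\label{first}
j(F)^2+\lambda(\DD\setminus G)+\int_G(J-1)^2d\lambda\le CM .
\end{equation}

\subsection{The second correlation function}

Let $A\subset G$ be bounded, and let $W=\{(x,y)\in A^2:d(x,y)<1\}$. Take a bounded real symmetric function $\psi$ supported in $W$, and let $S=\sum\psi(x,y)$, summed over ordered pairs of distinct particles. We claim that
\begin{equation}\label{pair-var}
V\le C\iint\psi^2\,d\lambda\,d\lambda .
\end{equation}
Let $Q$ be either $K$ or $K^F$. For $x,y\in G$ we have $|Q(x,y)|\le2\alpha$ and $\int|Q(x,z)|^2d\lambda(z)\le2\alpha$. The variance of $S$ under $\Prob_Q$ equals
\begin{multline*}
2\int\psi^2\rho_2+4\int\psi(x,y)\psi(x,z)\rho_3(x,y,z)\\
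+\int\psi(x,y)\psi(z,w)\bigl(\rho_4(x,y,z,w)-\rho_2(x,y)\rho_2(z,w)\bigr).
\end{multline*}
The first two terms satisfy the required bound, because the correlation functions are bounded on $G$ and the sections of $W$ have measure at most $\lambda(D(0,1))$.

In the third term, expand the determinant $\rho_4$. The permutations preserving $\{x,y\}$ cancel against $\rho_2\rho_2$, and each of the others has at least two factors joining $\{x,y\}$ to $\{z,w\}$. Thus
\[
|\rho_4-\rho_2\rho_2|\le C\bigl(|Q(x,z)|^2+|Q(x,w)|^2+|Q(y,z)|^2+|Q(y,w)|^2\bigr).
\]
The integral of the right-hand side over $(z,w)\in W$ is at most $C$. Using $2|\psi(x,y)\psi(z,w)|\le\psi(x,y)^2+\psi(z,w)^2$, we get \eqref{pair-var}.

Write $b=b(x,y)$ and $b'=b(Fx,Fy)$. The second correlation functions of $\Prob$ and $\Prob'$ are
\[
\rho_2=\alpha^2\bigl(1-(1-b)^{\alpha+1}\bigr),\qquad
\rho'_2=\alpha^2J(x)J(y)\bigl(1-(1-b')^{\alpha+1}\bigr).
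\]
Choose $\psi=\chi_W(\rho_2'-\rho_2)$. Then $\Delta=\iint\psi^2$, so \eqref{mean-var} and \eqref{pair-var} give $\iint\psi^2\le CM$. When $d(x,y)<1$ we have $b<1/4$, and hence
\[
|b'-b|\le C\bigl|(1-b')^{\alpha+1}-(1-b)^{\alpha+1}\bigr|\le C|\rho_2'-\rho_2|+C|J(x)J(y)-1| .
\]
By \eqref{first}, it follows that $\iint_W(b'-b)^2\le CM$. Let $A$ increase to $G$. The pairs with a point outside $G$ contribute at most $C\lambda(\DD\setminus G)$ to \eqref{energy}. Therefore $\En(F)\le CM$. \qed

\section{Proof of Proposition \ref{prop-fact}}

We approximate $F$ by an isometry on each disc of a covering and then interpolate between these isometries. This scheme is familiar from nonlinear elasticity; cf.\ Friesecke, James and M\"uller \cite{FJM}. Here $F$ need not have a derivative, and the local isometry is found from distances to three reference points.

We use the hyperboloid model: the plane is the upper sheet of $\langle x,x\rangle=-1$ in $\RR^{2,1}$, isometries are linear maps, and
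\[
-\langle x,y\rangle=\cosh d(x,y)=\frac{1+b(x,y)}{1-b(x,y)} .
\]
Put $\delta(x,y)=|b(Fx,Fy)-b(x,y)|$. If $d(x,y)<1$ and $\delta(x,y)<1/4$, then
\begin{equation}\label{cosh}
|\langle Fx,Fy\rangle-\langle x,y\rangle|\le8\,\delta(x,y).
\end{equation}

\subsection{Approximation on one disc}

\begin{lemma}\label{local}
Let $D$ be a disc of radius $1/2$, and let $e^2=\iint_{D\times D}\delta^2\,d\lambda\,d\lambda$. There is an isometry $T$ such that
\[
\int_D\min\{1,d(Fx,Tx)^2\}\,d\lambda(x)\le Ce^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $D=D(0,1/2)$. We may also assume that $e$ is small, since otherwise any $T$ will do. Fix three small closed discs in $D$ such that no geodesic meets all three. By averaging, there are points $a_1,a_2,a_3$, one in each of them, with
\[
\sum_{i<k}\delta(a_i,a_k)^2+\sum_i\int_D\delta(a_i,x)^2d\lambda(x)\le Ce^2 .
\]
The triangle $a_1a_2a_3$ belongs to a fixed compact family of nondegenerate triangles. By \eqref{cosh}, its sides differ by at most $Ce$ from those of the triangle with vertices $Fa_i$. By the law of cosines, so do its angles. Hence there is an isometry $T$ with $d(Fa_i,Ta_i)\le Ce$ for all $i$. Replacing $F$ by $T^{-1}F$, assume that $T$ is the identity.

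Suppose that $x\in D$ and $\delta(a_i,x)<1/4$ for all $i$. By \eqref{cosh}, the point $Fx$ lies in a fixed bounded set, and
\[
|\langle Fx-x,a_i\rangle|\le8\,\delta(a_i,x)+Ce,\qquad i=1,2,3.
\]
The vectors $a_i$ form a basis of $\RR^{2,1}$ that ranges over a compact set of bases. Consequently
\[
\min\{1,d(Fx,x)\}\le C\Bigl(e+\sum_i\delta(a_i,x)\Bigr).
\]
This is trivially true also when some $\delta(a_i,x)\ge1/4$. Square and integrate.
\end{proof}

\subsection{Interpolation}

Let $\{x_i\}$ be a maximal $1/10$-separated subset of $\DD$. Apply Lemma \ref{local} to the discs $D(x_i,1/2)$, obtaining numbers $e_i$ and isometries $T_i$. Write $k\sim i$ if $d(x_i,x_k)\le1/2$, and put $\varepsilon_i^2=\sum_{k\sim i}e_k^2$. The discs have bounded overlap, so
\begin{equation}\label{sum-eps}
\sum_i\varepsilon_i^2\le C\En(F).
\end{equation}
Choose a smooth partition of unity $\{\eta_i\}$, with $\eta_i$ supported in $D(x_i,1/5)$ and with uniformly bounded first and second derivatives. Let $\operatorname{pr}$ be the radial projection of the future cone onto the hyperboloid, and define
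\[
\Phi(x)=\operatorname{pr}\Bigl(\sum_k\eta_k(x)T_kx\Bigr).
\]

We claim that if $\varepsilon_i$ is below an absolute threshold, then $T_i^{-1}\Phi$ is $C\varepsilon_i$-close to the identity in $C^2$ on $D(x_i,3/10)$. The construction commutes with isometries, so assume that $x_i=0$ and $T_i=\mathrm{Id}$. For $k\sim i$, the intersection of $D(x_i,1/2)$ and $D(x_k,1/2)$ contains a disc $D'$ of radius $1/4$, and
\[
\int_{D'}\min\{1,d(x,T_kx)^2\}\,d\lambda\le C\varepsilon_i^2 .
\]
Thus $T_k$ moves some point of $D'$ by less than $1$, and every point of $D'$ by less than $2$. The integrand is then comparable to the squared Euclidean norm $|T_kx-x|^2$. Since $L\mapsto(\int_{D'}|Lx|^2d\lambda)^{1/2}$ is a norm on $3\times3$ matrices, uniformly equivalent to the usual one, we get $|T_k-\mathrm{Id}|\le C\varepsilon_i$. On $D(x_i,3/10)$ we have
\[
\Phi(x)=\operatorname{pr}\Bigl(x+\sum_{k\sim i}\eta_k(x)(T_k-\mathrm{Id})x\Bigr),
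\]
and the claim follows.

For these indices $i$, therefore,
\begin{equation}\label{cell}
\sup_{D(x_i,3/10)}s_\Phi^2+\int_{D(x_i,3/10)}\min\{1,d(Fx,\Phi x)^2\}\,d\lambda\le C\varepsilon_i^2 .
\end{equation}
By \eqref{sum-eps}, this applies to all but finitely many $i$, and to all $i$ when $\En(F)$ is small.

\subsection{Conclusion of the proof of Proposition \ref{prop-fact}}

Suppose first that $\En(F)$ is small. Then $\met/4\le\Phi^*\met\le4\met$ everywhere. So $\Phi$ is a covering map, and hence a $2$-bi-Lipschitz diffeomorphism. Put $F_0=\Phi^{-1}F$. Then $d(x,F_0x)\le2d(\Phi x,Fx)$, and \eqref{jac} gives $j(F_0)\le j(F)+C\|s_\Phi\|$. The required bounds follow from \eqref{sum-eps} and \eqref{cell}.

For the general case we need a standard topological fact.

\begin{lemma}\label{fill}
Let $\Phi\colon\{r<|z|<1\}\to\DD$ be a smooth injective local diffeomorphism with $|\Phi(z)|\to1$ as $|z|\to1$. Then $\Phi$ agrees, outside a compact set, with a smooth diffeomorphism of $\DD$.
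\end{lemma}

\begin{proof}
Fix $r'\in(r,1)$. The image of $\{|z|=r'\}$ is a smooth Jordan curve $\Gamma$. The image of $\{|z|>r'\}$ is connected, unbounded, and both open and closed in $\DD\setminus\Gamma$. It is thus the exterior of $\Gamma$. By the smooth Schoenflies theorem, the parametrization of $\Gamma$ extends to a diffeomorphism of $\{|z|\le r'\}$ onto the closed interior of $\Gamma$. Glue the two maps and smooth the result near the circle \cite[Chapter 8]{Hi}.
\end{proof}

We check the hypotheses of the lemma, using the injectivity of $F$. Let $|y_n|\to1$. By \eqref{cell}, the function $d(Fx,\Phi x)$ tends to zero in measure on $D(y_n,1/10)$, and the Lipschitz constant of $\Phi$ on this disc tends to $1$. Together with \eqref{jac}, this gives sets $S_n\subset D(y_n,1/10)$ such that
\[
F(S_n)\subset D\bigl(\Phi y_n,\tfrac1{10}+o(1)\bigr),\qquad \lambda(F(S_n))\to\lambda\bigl(D(0,\tfrac1{10})\bigr).
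\]
It follows that there are no sequences with
\begin{equation}\label{impossible}
|y_n|,|y_n'|\to1,\qquad d(y_n,y_n')\ge1/5,\qquad d(\Phi y_n,\Phi y_n')\to0 .
\end{equation}
Otherwise the disjoint sets $F(S_n)$ and $F(S_n')$ would each fill almost all of the same disc.

For $y$ close to $\TT$, the map $\Phi$ is $C^1$-close to an isometry on $D(y,1/5)$, and so is an injective local diffeomorphism there. Since \eqref{impossible} cannot occur, $\Phi$ is injective near $\TT$. Also $|\Phi(y)|\to1$ as $|y|\to1$. Indeed, if $|y_n|\to1$ and $\Phi y_n$ converged in $\DD$, two suitable subsequences would satisfy \eqref{impossible}.

Modify $\Phi$ on a compact set by Lemma \ref{fill}. By \eqref{sum-eps} and \eqref{cell}, the new map is regular, and $\int\min\{1,d(Fx,\Phi x)^2\}\,d\lambda<\infty$. As in the first case, $\Phi^{-1}F\in\GG_0$. \qed

\section{Proof of Proposition \ref{prop-kernel}}\label{sec-kernel}

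\subsection{Square-integrable displacements}

Let $F\in\GG_0$ and $J=J_F$. Define a unitary operator $U$ by
\[
Uf(x)=u(x)\sqrt{J(x)}\,f(Fx),\qquad u(x)=\frac{|K(Fx,x)|}{K(Fx,x)} .
\]
Then $UKU^*=uK^F\bar u$. The operator $(U-1)K$ has the kernel $u(x)\sqrt{J(x)}K(Fx,y)-K(x,y)$. By the reproducing property,
\[
\|(U-1)K\|_\HS^2=\int\Bigl(\alpha\bigl(\sqrt J-1\bigr)^2+2\sqrt J\,\bigl(\alpha-|K(Fx,x)|\bigr)\Bigr)d\lambda(x).
\]
This is at most $C\En_0(F)$, because $\alpha-|K(Fx,x)|\le C\min\{1,d(x,Fx)^2\}$ and $\sqrt J\le2+(\sqrt J-1)^2$.

The same construction applied to $F^{-1}$ gives $U^*$, and a change of variables shows that the last integral is the same for $F^{-1}$ as for $F$. Part (1) now follows from
\[
\|UKU^*-K\|_\HS=\|UK-KU\|_\HS\le\|(U-1)K\|_\HS+\|(U^*-1)K\|_\HS .
\]

\subsection{Integrals along geodesics}

From now on, constants may also depend on the bi-Lipschitz constant of $\Phi$. For a function $h\ge0$, let $h[x,y]$ be its arclength integral over the geodesic segment $[x,y]$. For every $w\ge0$,
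\begin{equation}\label{liouville}
\iint w(d(x,y))\,h[x,y]^2\,d\lambda\,d\lambda\le\frac{\|h\|^2}2\int_0^\infty w(t)\,t^2\sinh t\,dt .
\end{equation}
To prove this, write $y$ in polar coordinates about $x$, use $h[x,y]^2\le d(x,y)\,h^2[x,y]$, and apply the invariance of the Liouville measure under the geodesic flow.

Since $|K|=\alpha\cosh^{-\alpha-1}(d/2)$ and $\alpha>0$, we get in particular
\begin{equation}\label{liouville-k}
\iint|K(x,y)|^2(1+d(x,y))^2\,h[x,y]^2\,d\lambda\,d\lambda\le C\|h\|^2 .
\end{equation}
For any bi-Lipschitz $C^1$-diffeomorphism $\Phi$, comparison of lengths gives
\begin{equation}\label{lengths}
-C(\sigma_\Phi\circ\Phi^{-1})[\Phi x,\Phi y]\le d(\Phi x,\Phi y)-d(x,y)\le\sigma_\Phi[x,y] .
\end{equation}
Also, $J_\Phi$ is bounded above and below, and $|J_\Phi-1|\le C\sigma_\Phi$.

\subsection{The modulus of the kernel}

Let $\Phi$ be as in part (2). We show that
\begin{equation}\label{modulus}
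\iint\bigl(|K^\Phi|-|K|\bigr)^2d\lambda\,d\lambda\le C\|\sigma_\Phi\|^2 .
\end{equation}
Since $\int|K(\Phi x,\Phi y)|^2d\lambda(y)\le C$, removing the Jacobians from $K^\Phi$ changes it by at most $C\|\sigma_\Phi\|$ in $L_2(\lambda\otimes\lambda)$.

The function $\log|K|$ is a decreasing Lipschitz function of the distance. On the set where $d(\Phi x,\Phi y)\ge d(x,y)$, inequality \eqref{lengths} therefore gives
\[
0\le|K(x,y)|-|K(\Phi x,\Phi y)|\le C|K(x,y)|\,\sigma_\Phi[x,y].
\]
On the complementary set it gives
\[
0\le|K(\Phi x,\Phi y)|-|K(x,y)|\le C|K(\Phi x,\Phi y)|\,(\sigma_\Phi\circ\Phi^{-1})[\Phi x,\Phi y].
\]
Apply \eqref{liouville-k} to both, changing variables in the second case. This proves \eqref{modulus}.

\subsection{The phase of the kernel}

Let $\omega$ be the area form of $\met$, and put
\[
\beta=\frac{\operatorname{Im}(\bar z\,dz)}{1-|z|^2}.
\]
Then $d\beta=\omega/2$ and $|\beta|\le1/2$, and $\beta$ vanishes on radial vectors. The pull-back of $\beta$ by $z\mapsto(z-y)/(1-\bar yz)$ is $\beta+d\arg(1-\bar yz)$, and it vanishes along the geodesics through $y$. Hence
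\begin{equation}\label{phase}
K(x,y)=|K(x,y)|\exp\Bigl(i(\alpha+1)\int_{[y,x]}\beta\Bigr).
\end{equation}

The Laplacian $\Delta_\met$ has spectrum $(-\infty,-1/4]$ in $L_2$. So the equation $\Delta_\met v=(J_\Phi-1)/2$ has a smooth solution with $\|dv\|\le C\|\sigma_\Phi\|$. Let $\gamma=*dv$. Since $\Phi$ preserves orientation,
\[
d\gamma=\tfrac12(J_\Phi-1)\,\omega=d(\Phi^*\beta-\beta).
\]
Thus $\Phi^*\beta=\beta+\gamma+d\tau$ for a smooth real function $\tau$. Put $u=e^{-i(\alpha+1)\tau}$. By \eqref{phase}, the arguments of $u(x)K^\Phi(x,y)\overline{u(y)}$ and $K(x,y)$ differ, modulo $2\pi$, by
\[
(\alpha+1)\Bigl(\int_{[y,x]}\gamma+\Theta\Bigr),\qquad\text{where}\quad
\Theta=\int_{[\Phi y,\Phi x]}\beta-\int_{\Phi([y,x])}\beta .
\]

We claim that
\begin{equation}\label{area}
|\Theta|\le C\,d(x,y)\,s_\Phi[x,y].
\end{equation}
The curve $c=\Phi([y,x])$ is simple and has length at most $Cd(x,y)$. Its absolute geodesic curvature $\kappa$ satisfies $\int_c\kappa\le Cs_\Phi[x,y]$. The integral of $\beta$ over a closed curve is invariant under orientation-preserving isometries, so assume that $\Phi y=0$. The chord then contributes nothing to $\Theta$.

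Let $r=d(0,\cdot)$, and let $\theta\in[0,\pi]$ be the angle between $c'$ and $\nabla r$. It tends to $0$ at the initial point of $c$. In the arclength parametrization, the convexity of $r$ gives
\[
(\cos\theta)'=\operatorname{Hess}r\,(c',c')+\met(\nabla r,\nabla_{c'}c')\ge-\kappa\sin\theta .
\]
So $\theta'\le\kappa$ wherever $0<\theta<\pi$, and it follows that $\theta\le\int_c\kappa$ along the whole curve. Since $|\beta(c')|\le\frac12\sin\theta$, we obtain \eqref{area}.

With $h=s_\Phi+|\gamma|$, we have shown that
\[
|uK^\Phi\bar u-K|(x,y)\le\bigl||K^\Phi|-|K|\bigr|(x,y)+C|K(x,y)|\,(1+d(x,y))\,h[x,y].
\]
Part (2) follows from \eqref{modulus} and \eqref{liouville-k}. This completes the proof of Proposition \ref{prop-kernel}, and with it that of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{structure} and Corollary \ref{cor}}\label{sec-wp}

\subsection{Boundary values}

Let $F\in\GG$. By Theorem \ref{main} and Proposition \ref{prop-fact}, $F=\Phi\circ F_0$ with $\Phi$ regular and $F_0\in\GG_0$. Up to complex conjugation, $\Phi$ is quasiconformal, with Beltrami coefficient at most $C\sigma_\Phi$ in modulus. So $\Phi$ extends to a homeomorphism of $\overline\DD$ whose restriction to $\TT$ lies in $\WP^\pm$.

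The set $A=\{x:d(Fx,\Phi x)\ge1\}$ has finite measure, and \eqref{boundary} holds with $\partial F=\Phi|_\TT$. The map $\partial F$ is unique because every neighbourhood of a point of $\TT$ has infinite measure. By \eqref{jac}, elements of $\GG$ and their inverses preserve the family of sets of finite measure. Hence $\partial$ is a homomorphism.

\subsection{The kernel of $\partial$}

Propositions \ref{prop-kernel} and \ref{prop-hs} give $\GG_0\subset\GG$, and clearly $\partial F=\mathrm{Id}$ for $F\in\GG_0$.

Conversely, let $\partial F=\mathrm{Id}$, with $\Phi$ as above. Since $d(x,Fx)\le d(x,\Phi x)+d(\Phi x,Fx)$, it is enough to prove that
\begin{equation}\label{korn}
\int\sinh^2d(x,\Phi x)\,d\lambda(x)\le C\|s_\Phi\|^2 .
\end{equation}
Work in the hyperboloid model. Let $\ell$ be a unit-speed geodesic, and let $n\in\RR^{2,1}$ be a unit normal to its plane. Put $c=\Phi\circ\ell$ and $p(t)=\langle c(t),n\rangle$, so that $|p(t)|=\sinh d(c(t),\ell)$. The quasi-geodesic $c$ has the same endpoints as $\ell$. By the Morse lemma \cite[III.H.1]{BH}, $|p|\le C$.

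The component of $n$ tangent to the hyperboloid at $c(t)$ has length $\sqrt{1+p^2}$, and $c''=\nabla_{c'}c'+|c'|^2c$. Therefore $p'$ is bounded, and $|p''-p|\le Cs_\Phi(\ell(t))$. Integration by parts gives
\[
|p(0)|\le\frac12\int_\RR e^{-|t|}|p''-p|\,dt,\qquad\text{so}\qquad
p(0)^2\le C\int_\RR e^{-|t|}s_\Phi(\ell(t))^2\,dt .
\]
The mean of $p(0)^2$ over the geodesics with $\ell(0)=x$ is $\frac12\sinh^2d(x,\Phi x)$. Integrating against the Liouville measure, we get \eqref{korn}.

\subsection{The image of $\partial$}

By \eqref{lengths}, \eqref{liouville} and the fact that $b$ is a Lipschitz function of $d$, every bi-Lipschitz $C^1$-diffeomorphism satisfies
\begin{equation}\label{strain}
\En(\Phi)\le C\|\sigma_\Phi\|^2 .
\end{equation}
So it suffices to extend each element of $\WP$ to such a diffeomorphism with $\|\sigma_\Phi\|<\infty$. We use a convolution extension of Beurling--Ahlfors type; cf.\ Shen and Tang \cite{ST} for such extensions in the Weil--Petersson setting.

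Let $h\colon\RR\to\RR$ be a lift of the given homeomorphism. By Shen's theorem \cite{Shen}, $h$ is locally absolutely continuous, and the periodic function $w=\log h'$ belongs to $H^{1/2}$. That is, $|w(s)-w(t)|^2/|s-t|^2$ is locally integrable on $\RR^2$.

In this subsection $x,y$ are real coordinates, with $z=e^{i(x+iy)}$ and $\met=(dx^2+dy^2)/\sinh^2y$. For $I=[x-y,x+y]$, let $w_I$ be the mean of $w$ over $I$, and put
\[
a(x,y)^2=\frac1{|I|}\int_I|w-w_I|^2=\frac1{2|I|^2}\iint_{I\times I}|w(s)-w(t)|^2ds\,dt .
\]
The $H^{1/2}$ condition shows that $a\to0$ uniformly as $y\to0$. By Fubini's theorem it also gives
\begin{equation}\label{osc}
\int_0^1\!\!\int_0^{2\pi}a(x,y)^2\,\frac{dx\,dy}{y^2}<\infty .
\end{equation}
For small $y$, the John--Nirenberg inequality bounds the mean of $e^{2|w-w_I|}$ over $I$ by a constant. In particular, $h'$ is locally square-integrable. By the Cauchy--Schwarz inequality,
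\begin{equation}\label{jn}
\frac1{|I|}\int_I|e^{w-w_I}-1|\le Ca(x,y).
\end{equation}

Take a smooth even probability density $\varphi$ supported in $[-1,1]$, and define
\[
\Phi(x,y)=(U,V),\qquad U=\int h(x+yt)\varphi(t)\,dt,\qquad V=ym,
\]
where $m=U_x>0$. The derivatives $U_y$, $V_x$ and $V_y-m$ are the integrals of $h'(x+yt)$ against $t\varphi$, $-\varphi'$ and $-(t\varphi)'$, respectively. These three functions have mean zero. By \eqref{jn}, for small $y$ we have $m=e^{w_I}(1+O(a))$, and the Jacobian matrix of $\Phi$ is $m(\mathrm{Id}+O(a))$.

Moreover $V\le C\int_Ih'=O(\sqrt y)$. In $\met$-orthonormal frames, the differential of $\Phi$ is thus
\[
\frac{m\sinh y}{\sinh V}\bigl(\mathrm{Id}+O(a)\bigr)=\mathrm{Id}+O(a+y).
\]
So $\sigma_\Phi$ tends to zero at $\TT$, and by \eqref{osc} it is square-integrable near $\TT$.

The map $\Phi$ is injective on a thin strip $0<y<y_0$. Indeed, $(U,y)$ are coordinates on the strip, and for fixed $U$ the derivative of $V$ in $y$ is $\det D\Phi/m>0$. Since $\Phi$ commutes with translation by $2\pi$, it descends to an annulus adjacent to $\TT$, where it has the prescribed boundary values. Lemma \ref{fill} now provides the required diffeomorphism of $\DD$.

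Thus the image of $\partial$ contains $\WP$. It also contains complex conjugation, and Theorem \ref{structure} follows. \qed

\subsection{Proof of Corollary \ref{cor}}

If $F\in\GG$ extends continuously to $\overline\DD$, then $\partial F=F|_\TT$. The extension just constructed is a homeomorphism of $\overline\DD$. This proves part (1).

Let $F$ be a $C^2$-diffeomorphism of $\overline\DD$. In $\met$-orthonormal frames its differential is
\[
\frac{1-|z|^2}{1-|F(z)|^2}\,DF(z),
\]
which extends to an invertible matrix function of class $C^1$ on $\overline\DD$. In particular, $F$ is bi-Lipschitz. If $DF$ is a similarity along $\TT$, then this matrix is orthogonal along $\TT$. Hence $\sigma_F=O(1-|z|)$, and $\En(F)<\infty$ by \eqref{strain}.

Suppose instead that $DF(\zeta)$ is not a similarity for some $\zeta\in\TT$. Pass to the upper half-plane by M\"obius maps sending $\zeta$ and $F(\zeta)$ to $0$. As $t\to0$, the maps $F(tz)/t$ converge locally uniformly to a linear automorphism of the half-plane, which is not an isometry on $D(i,1/2)$. Dilations are isometries. So for all small $t$, the pairs in $D(ti,1/2)$ contribute at least a fixed positive amount to \eqref{energy}. Infinitely many of these discs are disjoint, and $\En(F)=\infty$. \qed

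\subsection{Distance from the orbit of $\GG_0$}\label{no-approx}

Finally, we justify the remark on approximation made in the introduction. Let $F\in\GG$, and suppose that $\Hel(F_*\Prob,(F_n)_*\Prob)\to0$ with $F_n\in\GG_0$. Then $\En(F_n^{-1}F)\to0$ by \eqref{two-sided}. By Proposition \ref{prop-fact}, the homeomorphism $\partial F=\partial(F_n^{-1}F)$ has bi-Lipschitz extensions with constants tending to $1$. By compactness of quasiconformal maps, it has a conformal or anticonformal extension, which is an isometry.

\end{document}
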